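# ROBUST MIMO COGNITIVE RADIO SYSTEMS UNDER BOUNDED CHANNEL DRIFT: ORDER-OPTIMAL UNCERTAINTY REGIONS FROM MEASURED INTERFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust cognitive radio (CR) designs protect the primary users (PU) against every channel in an uncertainty region. However, the radius $\varepsilon_0$ of this region is taken as given, and the worst-case interference cannot be measured. In this paper, we determine how small a radius the secondary users (SU) can sustain. The $d$ SU-to-PU coefficients are constant within a frame, each link moves by at most a known amount $\delta$ between frames, and the PUs return $b\le d$ error-free bits per frame. In our algorithm, a bit only says whether the actual aggregate interference rose by a fixed amount, read with an accuracy that is inverse polynomial in $d$. No interference limit is ever violated. After a transient, every design that is robust within radius $O(d\delta/b)$ of the true channel is available, up to a small power back-off. With known secondary channels, interference treated as noise, and probes cancelled at the secondary receivers, the best guaranteed sum-rate equals the worst-case robust sum-rate at radius $\min\{\varepsilon_0,d\delta/b\}$, up to a large absolute constant per transmit antenna. The converse holds even if the PUs know the future and the limits apply only on average.

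***Index Terms*—** Cognitive Radio, MIMO, Interference Temperature, One-Bit Feedback, Channel Tracking, Worst-Case Design.

## 1. INTRODUCTION

Multiple antennas allow SUs to share licensed spectrum by steering their signals away from the PUs, provided that the SU-to-PU channels are known. Imperfect channel state information (CSI) has been handled by worst-case design, under either local [3] or global [1, 2, 4] interference constraints. In particular, Yang, Song, Scutari and Palomar [1] enforce robust global constraints through prices. They point out that the price update needs the worst-case interference, whereas a PU sees only the actual one. When the region contains the true channel, they only confine the resulting prices to a neighborhood of the solution. Moreover, all these designs fix the region in advance, although the measured interference carries information about the channel.

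A second line of work exploits that information. Rise-or-fall bits have been used to adapt a beamformer [5], and to learn the null space [6] or the normalized Gram matrix [7] of a static channel; see also [8]. In [6], protection during learning is left to a separate mechanism. The tracking scheme of [9] allows a fraction of violations and is evaluated by simulation. Feedback of quantized CSI is studied in [10]. To our knowledge, no earlier scheme learns a moving MIMO channel from interference measurements with protection at every instant and a matching converse.

In this paper, we provide both, for any numbers of PUs, SUs and antennas, under the block-constant, bounded-drift model of Section 2. Each SU maintains its own uncertainty regions, of the weighted form used in [1], with effective radius $O(d\delta/b)$ (Theorem 4). For static channels, the equilibria of the priced game then become approximate equilibria under perfect CSI (Corollary 5). Our main result characterizes the guaranteed sum-rate, with interference treated as noise, to within an absolute constant per transmit antenna (Theorem 6). The order of the radius cannot be improved when the SUs have at least twice as many antennas as all PUs together (Proposition 7). The bounds contain no logarithmic factor or condition number, but the achievability constant is too large for design use.

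The order $d\delta/b$ is what data-rate arguments suggest for an encoder that sees the channel [11]. The difficulty is to attain it from quadratic measurements of a matrix that moves while it is measured, using probes that must be harmless. We borrow the halving of the error in batches from one-bit sensing of static signals [12, 13], the thresholds from minimax sequential prediction [14, 15], and a uniform deviation argument from [16]. Moving low-rank matrices with unquantized data are treated in [17]. The new step is a weighting that turns channel drift into bounded variation in nuclear norm, together with a decoder that converts the resulting estimate into an uncertainty radius.

## 2. SYSTEM MODEL AND PROBLEM FORMULATION

There are $K$ PUs with $M$ receive antennas each and $Q$ SUs with $N$ transmit antennas each. Put $d\triangleq KQMN$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For Hermitian matrices, $\langle X,Y\rangle\triangleq\operatorname{tr}(XY)$. Logarithms are natural.

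The secondary channels $H_{qr}$ and noise covariances $R_{n_q}\succ0$ are arbitrary, fixed, and known to the SUs. As in [1], transmit covariances $S=(S_q)$ give the rates

$$R_q(S)\triangleq\log\det\Big(I+H_{qq}^H\Big(R_{n_q}+\sum_{r\ne q}H_{qr}S_rH_{qr}^H\Big)^{-1}H_{qq}S_q\Big), \tag{1}$$

and $R\triangleq\sum_qR_q$. Let $G_{kq}\in\mathbb C^{M\times N}$ be the channel from SU $q$ to PU $k$, scaled so that the interference limit is $J_k\triangleq\sum_q\operatorname{tr}(G_{kq}S_qG_{kq}^H)\le1$. Given power budgets $0<P_q<\infty$, the worst-case interference and the robust feasible set at radius $\varepsilon$ are

$$\phi(S_q;G_{kq},\varepsilon)\triangleq\max_{\|E\|_F\le\varepsilon}\|(G_{kq}+E)S_q^{1/2}\|_F^2, \tag{2}$$

$$\mathcal Q(G,\varepsilon)\triangleq\Big\{S:\ S_q\succeq0,\ \operatorname{tr}S_q\le P_q\ \forall q,\ \ \sum_q\phi(S_q;G_{kq},\varepsilon)\le1\ \forall k\Big\}. \tag{3}$$

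The function $\phi$ is convex, monotone and positively homogeneous in $S_q$. The prior uncertainty region is $\mathcal U\triangleq\{G:\|G_{kq}-G^0_{kq}\|_F\le\varepsilon_0\ \forall k,q\}$, with $\varepsilon_0>0$. Define

$$R^\star(G,\varepsilon)\triangleq\max_{S\in\mathcal Q(G,\varepsilon)}R(S),\qquad R_{\rm rob}(\varepsilon)\triangleq\inf_{G\in\mathcal U}R^\star(G,\varepsilon). \tag{4}$$

Time is divided into frames of $b$ slots, where $1\le b\le d$. A trajectory $G(n)$, indexed by slots, is *admissible* if it stays in $\mathcal U$, is constant within each frame, and each $G_{kq}$ moves by at most $\delta$ in Frobenius norm from one frame to the next. The SUs know $G^0$, $\varepsilon_0$ and $\delta$.

Each slot has two halves, with the same data covariances $S(n)$. An SU may add a different *probe* in each half. A probe is a waveform, uncorrelated with the data, that the secondary receivers know and subtract. It counts toward power and interference, but does not affect (1).

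The PUs take turns, one per slot, in broadcasting a *flag* without error:

$$f=\begin{cases}+1,&J_k^{(2)}-J_k^{(1)}+e>\tau,\\-1,&\text{otherwise.}\end{cases} \tag{5}$$

Here $J_k^{(i)}$ is the actual aggregate interference in half $i$, $\tau>0$ is a fixed offset, and the meter error $e$ is arbitrary subject to $|e|\le\kappa$.

**System Design.** A *flag design* chooses data and probes from past flags. It is *safe* if all power and interference limits hold in every half-slot, for every admissible trajectory and error sequence. Its guaranteed sum-rate is the infimum, over these, of $\liminf_n\frac1n\sum_{i\le n}R(S(i))$. Let $C_{\rm flag}$ be the supremum over $\tau,\kappa>0$ and safe designs.

An *ideal design* also receives one bit per slot, but the bits may be any measurable functions of the whole trajectory, including its future. The SUs jointly choose $S(n)$ from the first $n$ bits, within their power budgets. All parties may share randomness independent of the trajectory. We only require $\limsup_n\frac1n\sum_{i\le n}\mathbb EJ_k(i)\le1$ for each $k$ and each admissible trajectory. Let $C_{\rm ideal}$ be the supremum of the guaranteed expected sum-rate. A safe flag design with $e=0$ can be simulated by an ideal one, so $C_{\rm flag}\le C_{\rm ideal}$.

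## 3. ONE-BIT SENSING OF MOVING MATRICES

Interference does not change when a channel is multiplied on the left by a unitary matrix. This determines how errors should be measured.

**Definition 1** *For $F,F'\in\mathbb C^{M\times N}$, let $\operatorname{dist}(F,F')\triangleq\min_U\|F-UF'\|_F$, over unitary $U$. Let $\mathcal K$ be the set of sequences $Z=(Z_1,\dots,Z_T)$ of Hermitian $N\times N$ matrices with $\sum_{t=1}^T\|Z_t-Z_{t-1}\|_*\le1$, where $Z_0=0$.*

The function $\operatorname{dist}$ obeys the triangle inequality; it is the Bures distance between the Gram matrices [18]. Write $|F|\triangleq(F^HF)^{1/2}$. Since $\max_U\Re\operatorname{tr}(F^HUF')=\||F'||F|\|_*\ge\operatorname{tr}(|F'||F|)$,

$$\operatorname{dist}(F,F')\le\big\||F|-|F'|\big\|_F. \tag{6}$$

Every sequence in $\mathcal K$ can be recovered approximately from one comparison per term. The proof is in Appendix A.

**Lemma 2** *Let $\nu\triangleq\sqrt{N/T}$. There are Hermitian $Y_1,\dots,Y_T$ with $\|Y_t\|_F=N$, and thresholds $\theta_t=\theta_t(s_1,\dots,s_{t-1})\in[-N,N]$, with the following property. If $Z\in\mathcal K$ and $s\in\{\pm1\}^T$ satisfy*

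$$s_t(\langle Y_t,Z_t\rangle-\theta_t)\ge-\nu\quad\forall t, \tag{7}$$

*then every minimizer $Z'$ of $\sum_t|\langle Y_t,Z'_t\rangle-\theta_t|$ over $\mathcal K$ satisfies*

$$\frac1T\sum_t\|Z_t-Z'_t\|_F\le300\,\nu. \tag{8}$$

## 4. REFINEMENT ALGORITHM FOR ONE LINK

In this section we improve an estimate $\hat F$ of a matrix that moves along $F_1,\dots,F_T$. From now on, fix

$$\gamma\triangleq10^{-2},\qquad c_0\triangleq10^{16},\qquad T\triangleq c_0MN,\qquad \nu=(c_0M)^{-1/2}.$$

Let $\hat A\triangleq\hat F^H\hat F$ have eigenvalues $\lambda_i$, and let $\Pi$ be the orthogonal projector onto its kernel. In an eigenbasis of $\hat A$, define the invertible self-adjoint map

$$[\mathcal L(Z)]_{ij}\triangleq\frac{Z_{ij}}{\sqrt{\lambda_i+\lambda_j+1/M}}. \tag{9}$$

A sign $s_t$ is a *valid answer* to the query $(X_t,\vartheta_t)$ if

$$s_t(\langle X_t,F_t^HF_t\rangle-\vartheta_t)\ge-\nu. \tag{10}$$

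---

**Algorithm 1: Refinement of One Link**

**Data:** $\hat F\in\mathbb C^{M\times N}$.

**S.1:** For $t=1,\dots,T$, obtain an answer $s_t$ to the query $X_t=\mathcal L(Y_t)/(3\sqrt M)$, $\vartheta_t=\theta_t+\langle X_t,\hat A\rangle$.

**S.2:** Compute $Z'$ as in Lemma 2.

**S.3:** Find $A'\succeq0$ minimizing $\langle\Pi,A'\rangle$ subject to

$$\Big\|\mathcal L(A'-\hat A)-\frac{3\sqrt M}{T}\sum_tZ'_t\Big\|_F\le\frac{\gamma^2}{8}. \tag{11}$$

**S.4:** Return $\hat F'\in\mathbb C^{M\times N}$ whose Gram matrix is $A'$ truncated to its $\min\{M,N\}$ largest eigenvalues.

---

**Proposition 3** *Suppose that $\operatorname{dist}(F_1,\hat F)\le1-\gamma$, that $\sum_{t\ge2}\|F_t-F_{t-1}\|_F\le\gamma$, and that all answers are valid. Then S.3 is feasible and $\operatorname{dist}(F_1,\hat F')\le10\gamma$.*

The proof is in Appendix B.

**On the weights.** A movement of $F$ changes its Gram matrix much more in strong directions than in weak ones. The terms $\lambda_i+\lambda_j$ in (9) equalize this first-order effect. The floor $1/M$ keeps the second-order effect, which dominates near the null space, at the same size in nuclear norm. Proposition 3 therefore needs no assumption on singular values.

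**Implementation issues.** Steps S.2 and S.3 are semidefinite programs. A single random draw of the $Y_t$ works, with probability at least $1/2$, for all channels and all time. The thresholds can be obtained from polynomially many eigenvalue computations (Appendix A).

## 5. DISTRIBUTED ALGORITHM FOR THE NETWORK

We now realize the queries by safe probes. Fix a back-off $\eta\in(0,1/5)$, put $c_1\triangleq400c_0$, and set

$$\begin{gathered}\varepsilon\triangleq\frac{c_1d\delta}{b},\qquad p_q\triangleq\frac{\eta}{2\sqrt{QP_q}},\qquad r_q^{\min}\triangleq\frac\varepsilon2+p_q,\\ \beta\triangleq\frac{\eta}{2\sqrt K},\qquad\omega\triangleq\frac{\eta^3}{16d},\qquad\tau\triangleq\frac{\omega\nu}{N},\qquad\kappa\triangleq\frac{\tau\nu\beta^2}{2MN}.\end{gathered} \tag{12}$$

SU $q$ stores estimates $\hat G_{kq}$ and a radius $r_q$. They define

$$B_q\triangleq I+\frac{\beta^2}{r_q^2}\sum_k\hat G_{kq}^H\hat G_{kq},\qquad\hat\phi_{kq}(S_q)\triangleq\max_{\|(G'-\hat G_{kq})B_q^{-1/2}\|_F\le r_q}\|G'S_q^{1/2}\|_F^2, \tag{13}$$

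and the *certified set*

$$\hat{\mathcal Q}\triangleq\Big\{S:\ S_q\succeq0,\ \operatorname{tr}S_q\le(1-\eta)P_q\ \forall q,\ \ \sum_q\hat\phi_{kq}(S_q)\le1-\eta\ \forall k\Big\}. \tag{14}$$

To ask a query $(X,\vartheta)$, let $\sigma$ be the sign of $\vartheta$, with $\sigma=1$ at zero, and let $a\triangleq\max\{|\vartheta|,\nu/2\}$. Let $X^{(2)},X^{(1)}\succeq0$ be the positive and negative parts of $\sigma X$. In half $i$, SU $q$ sends a probe with covariance

$$V^{(i)}=\frac{\tau}{ar_q^2}B_q^{-1/2}X^{(i)}B_q^{-1/2}. \tag{15}$$

It takes $s=\sigma f$ as the answer.

---

**Algorithm 2: Safe Tracking of the Uncertainty Regions**

**Data:** $\hat G_{kq}=G^0_{kq}$ and $r_q=\max\{2\varepsilon_0,r_q^{\min}\}$.

**S.1:** Begin an *epoch* of $KQT=c_0d$ slots. In each slot, send data with any $S(n)\in\hat{\mathcal Q}$.

**S.2:** Each SU $q$ in turn probes for $KT$ slots. In the $T$ slots of PU $k$, it runs Algorithm 1 from $\hat F=\hat G_{kq}B_q^{-1/2}/r_q$, using (15), and obtains $\hat F'_{kq}$.

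**S.3:** At the end of the epoch, set $\hat G_{kq}\leftarrow r_q\hat F'_{kq}B_q^{1/2}$ and then $r_q\leftarrow\max\{r_q/2,r_q^{\min}\}$.

**S.4:** Recompute (13)–(14) and return to S.1.

---

**Theorem 4** *Let $\delta\ge0$, and use the parameters (12). For every admissible trajectory and all meter errors bounded by $\kappa$:*

1. *Algorithm 2 meets all power and interference limits in every half-slot.*
2. *Once at least $\log_2(2\varepsilon_0/\min_qr_q^{\min})$ epochs are complete, every slot $n$ satisfies*

$$(1-5\eta)\,\mathcal Q\big(G(n),c_1d\delta/b\big)\subseteq\hat{\mathcal Q}\subseteq\mathcal Q\big(G(n),0\big). \tag{16}$$

The proof is in Appendix C. Since (13) is a worst case over a weighted Frobenius ball, the priced game of [1] can be played on $\hat{\mathcal Q}$. At an equilibrium $(S^*,\mu)$, each $S_q^*$ maximizes $R_q(\cdot,S^*_{-q})-\sum_k\mu_k\hat\phi_{kq}$ within the budget $(1-\eta)P_q$, and

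$$0\le\mu_k\perp1-\eta-\sum_q\hat\phi_{kq}(S_q^*)\ge0.$$

Such a pair exists by [1, Prop. 2]. The next result is proved in Appendix D.

**Corollary 5** *Whenever (16) holds, no SU gains more than $5\eta QN-N\log(1-5\eta)$ by a unilateral deviation from $S^*$ to a profile in $\mathcal Q(G(n),c_1d\delta/b)$. For $\delta=0$, this covers all deviations that are feasible under perfect CSI.*

**Practical implementation issues.** A PU only evaluates (5). It needs neither a channel estimate nor the worst-case interference, whose terms $\hat\phi_{kq}$ are computed by the SUs. Each SU tracks its links from its own nominal channels and the flags. Besides the schedule, the SUs must agree on a point of $\hat{\mathcal Q}$, for example by prices or a fixed split of the limits. We make no new claim on the convergence of price iterations. Finally, $\kappa\ge\eta^5/(128c_0d^3)$. The meter must be accurate, but the required accuracy does not depend on the channel gains, the powers or $\delta$.

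## 6. SUM-RATE RESULTS

We now show that much more capable PUs would gain only a constant per antenna. The proofs are in Appendices E and F.

**Theorem 6** *In the model of Section 2, let $\delta>0$ and $\varepsilon_*\triangleq\min\{\varepsilon_0,d\delta/b\}$. Then*

$$R_{\rm rob}(\varepsilon_*)-QN\log(2c_1^2)\ \le\ C_{\rm flag}\ \le\ C_{\rm ideal}\ \le\ R_{\rm rob}(\varepsilon_*)+10\,QN. \tag{17}$$

*The lower bound needs only the meter of (12) with $\eta=1/10$. Moreover, for every $\delta\ge0$,*

$$R_{\rm rob}(0)-2QN\log\Big(1+\frac{c_1d\delta}{b}\sqrt{\textstyle\sum_qP_q}\Big)\le C_{\rm flag}\le R_{\rm rob}(0). \tag{18}$$

If $d\delta/b\ge\varepsilon_0$, the best static robust design, which uses no feedback, is thus within $10$ nats per transmit antenna of $C_{\rm ideal}$. If $\delta\to0$ and the meter is made accurate, the loss relative to perfect CSI vanishes. The lower bounds use a global maximizer of $R$ over $\hat{\mathcal Q}$. They do not assert that it is easy to compute, or that it is an equilibrium.

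The following network makes the dependence on the radius explicit.

**Proposition 7** *Let $N\ge2KM$, $H_{qq}=hI$, $R_{n_q}=I$, and $H_{qr}=0$ for $r\ne q$. Suppose that, for each $q$, the $KM$ rows of $G^0_{1q},\dots,G^0_{Kq}$ are orthogonal with norm $g\ge2\sqrt K\varepsilon_0$. If $0<x\le\varepsilon_0$ and all $P_q\ge N/(Qx^2)$, then $-QN\log7\le R_{\rm rob}(x)-R_0(x)\le3QN$, where*

$$R_0(x)\triangleq Q(N-KM)\log\Big(1+\frac{h^2}{Qx^2}\Big)+QKM\log\Big(1+\frac{h^2}{QMg^2}\Big). \tag{19}$$

In this network the sum-rate saturates at $R_0(\varepsilon_*)+O(QN)$, however large the powers are.

The example also shows that the radius in (16) has the optimal order. Let $0<d\delta/b\le\varepsilon_0$, and suppose that a safe design eventually certified $\frac12\mathcal Q(G(n),e^{-16}d\delta/b)$. By (17), $R_0(e^{-16}\varepsilon_*)-R_0(\varepsilon_*)$ would be at most $(13+\log14)QN<16QN$ for large powers. As $h\to\infty$, this difference tends to $32Q(N-KM)\ge16QN$. No such design exists for large $h$ and $P_q$.

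## 7. CONCLUSIONS

Under block-constant, bounded drift, we have derived the uncertainty radius of robust CR design from the dimension, the channel speed and the feedback rate. Flags on the actual interference sustain a radius of order $d\delta/b$ without any violation. With interference treated as noise, full channel knowledge at the PUs and average limits together gain at most a constant per transmit antenna at the same feedback rate. Practical constants, coarser meters and flag errors remain open.

## APPENDIX A: PROOF OF LEMMA 2

Let $Y_t=\sum_j\xi_{tj}O_j$, where $O_1,\dots,O_{N^2}$ is an orthonormal basis of the Hermitian matrices and the $\xi_{tj}$ are independent uniform signs. Then $\|Y_t\|_F=N$. Khintchine's inequality gives $m(X)\triangleq\mathbb E|\langle Y_t,X\rangle|\ge\|X\|_F/\sqrt3$. Summation by parts gives

$$\Phi(s)\triangleq\max_{Z\in\mathcal K}\sum_ts_t\langle Y_t,Z_t\rangle=\max_u\Big\|\sum_{t\ge u}s_tY_t\Big\|.$$

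Let $w$ be the mean of $\Phi(s)$ over uniform signs $s$, and let

$$\Omega\triangleq\max_{Z\in\mathcal K}\sum_t\big(m(Z_t)-|\langle Y_t,Z_t\rangle|\big).$$

Both are nonnegative functions of $(Y_t)$.

*Choice of the matrices.* The unit sphere of $\mathbb C^N$ has a $1/4$-net of at most $81^N$ points. For Hermitian $X$, $\|X\|\le2\max|v^HXv|$ over this net. Each $v^H(\sum_tY_t)v$ is a Rademacher sum of variance $T$, so

$$\mathbb E\Big\|\sum_tY_t\Big\|\le2\sqrt{2T\log(2\cdot81^N)}\le6.5\sqrt{NT}.$$

By Lévy's inequality for independent symmetric summands, taking the maximum over partial sums at most doubles this expectation. Hence $\mathbb Ew\le13T\nu$. Symmetrization, followed by the contraction inequality for $|\cdot|$, gives

$$\mathbb E\Omega\le2\,\mathbb E\max_{Z\in\mathcal K}\sum_ts_t|\langle Y_t,Z_t\rangle|\le2\,\mathbb Ew;$$

see [19] for these standard inequalities. By Markov's inequality, $w+\Omega\le78T\nu$ with probability at least $1/2$. Fix such a realization.

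*Choice of the thresholds.* As in [14, 15], let $\Phi_t(s_1,\dots,s_t)$ be the mean of $\Phi$ over the remaining signs, and put

$$\theta_t\triangleq\tfrac12\big(\Phi_t(s_1,\dots,s_{t-1},1)-\Phi_t(s_1,\dots,s_{t-1},-1)\big).$$

Then $|\theta_t|\le\|Y_t\|\le N$ and $s_t\theta_t=\Phi_t-\Phi_{t-1}$. Thus $\sum_ts_t\theta_t=\Phi(s)-w$ for every $s$.

*Recovery.* Under (7),

$$\sum_t|\langle Y_t,Z_t\rangle-\theta_t|\le\sum_ts_t(\langle Y_t,Z_t\rangle-\theta_t)+2T\nu\le w+2T\nu.$$

The minimizer $Z'$ obeys the same bound. Since $(Z-Z')/2\in\mathcal K$,

$$\frac1{\sqrt3}\sum_t\|Z_t-Z_t'\|_F\le2\Omega+\sum_t|\langle Y_t,Z_t-Z_t'\rangle|\le2\Omega+2w+4T\nu\le160T\nu.$$

This proves (8). ∎

Each $\theta_t$ is a mean of numbers in $[-N,N]$. By Hoeffding's inequality and a union bound over the fewer than $2^T$ prefixes, some fixed sample of $O(NT^2)$ sign sequences approximates all thresholds within $\nu$. Using these approximations replaces $160$ by $162$, so (8) still holds.

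## APPENDIX B: PROOF OF PROPOSITION 3

Multiplying all $F_t$ by one unitary matrix, we may write $F_t=\hat F+E_t$ with $\|E_1\|_F\le1-\gamma$. Put $E_0=0$, $\Gamma_t=E_t-E_{t-1}$, and $\ell_t=\sum_{u\le t}\|\Gamma_u\|_F\le1$. Let $A_t=F_t^HF_t$ and $A_0=\hat A$.

*Step 1: bounded variation.* We have

$$A_t-A_{t-1}=\hat F^H\Gamma_t+\Gamma_t^H\hat F+(E_t^H\Gamma_t+\Gamma_t^HE_{t-1}).$$

In the eigenbasis of $\hat A$, the nonzero rows of $\hat F^H\Gamma_t$ are among the at most $M$ rows $\sqrt{\lambda_i}\,u_i^H\Gamma_t$ with $\lambda_i>0$, where the $u_i$ are orthonormal. Hence $\mathcal L(\hat F^H\Gamma_t)$ has rank at most $M$ and Frobenius norm at most $\|\Gamma_t\|_F$. Its nuclear norm, and that of its adjoint, is at most $\sqrt M\|\Gamma_t\|_F$.

The term in parentheses has nuclear norm at most $\ell_t^2-\ell_{t-1}^2$. The representation

$$\mathcal L(Z)=\frac1{\sqrt\pi}\int_0^\infty u^{-1/2}e^{-u/M}\,e^{-u\hat A}Ze^{-u\hat A}\,du$$

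shows that $\|\mathcal L(Z)\|_*\le\sqrt M\|Z\|_*$. Summing over $t$ gives $\sum_t\|\mathcal L(A_t-A_{t-1})\|_*\le3\sqrt M$.

Therefore $Z_t\triangleq\mathcal L(A_t-\hat A)/(3\sqrt M)$ defines a sequence in $\mathcal K$, and (10) is exactly (7). Since $900\sqrt M\nu\le\gamma^2/8$, Lemma 2 shows that $\bar A\triangleq\frac1T\sum_tA_t$ is feasible in S.3. The feasible set is compact, so $A'$ exists, and

$$\|\mathcal L(\bar A-A')\|_F\le\gamma^2/4,\qquad\langle\Pi,A'-\bar A\rangle\le0. \tag{20}$$

*Step 2: a test matrix.* Let

$$\Sigma=A_1^{1/2}+A'^{1/2},\qquad\Delta=A_1^{1/2}-A'^{1/2},\qquad\chi=\|\Delta\|_F.$$

Define a Hermitian $\Lambda$ by $\Sigma\Lambda+\Lambda\Sigma=2\Delta$ on the range of $\Sigma$, and $\Lambda=-I$ on its kernel.

On the range, $I+\Lambda$ and $I-\Lambda$ solve the same Lyapunov equation with right-hand sides $4A_1^{1/2}$ and $4A'^{1/2}$. Both are therefore positive semidefinite, so $\|\Lambda\|\le1$. Also,

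$$\operatorname{tr}(I+\Lambda)=2\operatorname{tr}(\Sigma^\dagger A_1^{1/2})\le2M,$$

because $A_1^{1/2}\preceq\Sigma$ has rank at most $M$. Hence $\|I+\Lambda\|_F\le2\sqrt M$.

From $A_1-A'=(\Sigma\Delta+\Delta\Sigma)/2$ we get $\langle\Lambda,A_1-A'\rangle=\chi^2$. In an eigenbasis of $\Sigma$, the nonzero entries of $\Sigma\Lambda$ are $2\Sigma_{ii}\Delta_{ij}/(\Sigma_{ii}+\Sigma_{jj})$. Thus $\|\Sigma\Lambda\|_F\le2\chi$, and

$$\|F_1\Lambda\|_F=\tfrac12\|(\Sigma+\Delta)\Lambda\|_F\le\tfrac32\chi.$$

*Step 3: the error.* Since $I-\Pi$ has rank at most $M$, we have $\|\Lambda+\Pi\|_F\le3\sqrt M$. Since $\hat F\Pi=0$, we have $\|\hat F(\Lambda+\Pi)\|_F\le\frac32\chi+1$. Consequently,

$$\|\mathcal L^{-1}(\Lambda+\Pi)\|_F^2=2\|\hat F(\Lambda+\Pi)\|_F^2+\frac1M\|\Lambda+\Pi\|_F^2\le(3\chi+4)^2.$$

Moreover, $\|F_t-F_1\|_F\le\gamma$ gives $|\langle\Lambda,A_1-A_t\rangle|\le3\gamma\chi+\gamma^2$. Using (20),

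$$\begin{aligned}\chi^2&=\langle\Lambda,A_1-\bar A\rangle+\langle\Lambda+\Pi,\bar A-A'\rangle+\langle\Pi,A'-\bar A\rangle\\&\le3\gamma\chi+\gamma^2+\tfrac14\gamma^2(3\chi+4)\le4\gamma\chi+2\gamma^2.\end{aligned}$$

Hence $\chi\le5\gamma$. The matrix $|\hat F'|$ is a best approximation of $A'^{1/2}$ of rank at most $M$, and $|F_1|$ is a competitor. So $\||\hat F'|-|F_1|\|_F\le2\chi$, and (6) finishes the proof. ∎

## APPENDIX C: PROOF OF THEOREM 4

Fix $q$ and drop this index until it is needed. Write $\operatorname{dist}_B(G,G')\triangleq\operatorname{dist}(GB^{-1/2},G'B^{-1/2})$. We prove by induction that, in the first slot of every epoch,

$$\operatorname{dist}_B(G_k,\hat G_k)\le r/2\quad\forall k. \tag{21}$$

This holds initially, because $B\succeq I$ and $r\ge2\varepsilon_0$.

Assume (21). Up to the first slot of the next epoch there are at most $2c_0d/b$ frame boundaries. Each link therefore travels a length of at most $2c_0d\delta/b=\gamma\varepsilon/2\le\gamma r$. So $F_k(n)\triangleq G_k(n)B^{-1/2}/r$ travels at most $\gamma$, and stays within distance $1/2+\gamma$ of $\hat F_k\triangleq\hat G_kB^{-1/2}/r$.

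By (13), $\|\hat F_k\|\le1/\beta$, so $\|\hat F_k\|_F\le\sqrt M/\beta$. By (9), every query has $\|X\|\le N/3$. It follows that $|\vartheta|\le N+NM/(3\beta^2)$, and hence $a\le MN/\beta^2$.

*The answers are valid.* Let $u=\langle X,F_k^HF_k\rangle$. The data of all SUs cancel between the two halves, so $J_k^{(2)}-J_k^{(1)}=\tau\sigma u/a$. By (5),

$$s(u-\sigma a)=f(\sigma u-a)\ge-a\kappa/\tau\ge-\nu/2.$$

Since $|\sigma a-\vartheta|\le\nu/2$, condition (10) holds.

*The epoch is safe.* Only one SU probes at a time, and (15) gives $V^{(i)}\preceq\omega B^{-1}/r^2$. The probe's interference at any PU $j$ is at most

$$\omega\|F_j\|_F^2\le\omega(\sqrt M/\beta+1)^2\le4\omega M/\beta^2\le\eta.$$

Its power is at most $\omega N/p_q^2\le\eta P_q$. The ball in (13) contains $UG_k(n)$ for some unitary $U$. Hence the data cause interference at most $1-\eta$. This proves safety and the right inclusion in (16).

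*The invariant persists.* Let primes denote updated quantities. By Proposition 3, $\operatorname{dist}_B(G_k,\hat G_k')\le11\gamma r$ in the first slot of the next epoch. Also $\operatorname{dist}_B(\hat G_k,\hat G_k')\le(1/2+11\gamma)r\le r$. Thus, for every vector $v$,

$$\|\hat G_kv\|^2\le2\|\hat G_k'v\|^2+2r^2v^HBv.$$

As $r'\le r$, this yields $B\preceq2B'+2K\beta^2B$, and so $B\preceq4B'$. Therefore

$$\operatorname{dist}_{B'}(G_k,\hat G_k')\le22\gamma r\le r/4\le r'/2.$$

This completes the induction.

*The left inclusion.* After the stated number of epochs, $2r=\varepsilon+2p_q$. Up to a left unitary factor, every matrix in the ball of (13) equals $G_k+EB^{1/2}$ with $\|E\|_F\le2r$.

Let $C$ be the vertical stack of $I$ and the matrices $(\beta/r)\hat G_j$. Then $C^HC=B$, so $CB^{-1/2}$ is an isometry. Writing $EB^{1/2}=(EB^{-1/2}C^H)C$ gives

$$EB^{1/2}=E_0+\frac\beta r\sum_{j=1}^KE_j\hat G_j,\qquad\sum_{j=0}^K\|E_j\|_F^2\le4r^2.$$

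Take $S\in\mathcal Q(G,\varepsilon)$. Split $E_0$ into two parts of norms at most $\varepsilon$ and $2p_q$. By Cauchy–Schwarz and $2p_q\sqrt{P_q}=\eta/\sqrt Q$,

$$\hat\phi_{kq}(S_q)^{1/2}\le\phi(S_q;G_{kq},\varepsilon)^{1/2}+\frac\eta{\sqrt Q}+2\beta\Big(\sum_j\hat\phi_{jq}(S_q)\Big)^{1/2}.$$

Let $\Psi^2=\max_k\sum_q\hat\phi_{kq}(S_q)$. Minkowski's inequality over $q$ gives $\Psi\le1+\eta+\eta\Psi$. Since $(1-5\eta)(1+\eta)^2\le(1-\eta)^3$, we conclude that $(1-5\eta)S\in\hat{\mathcal Q}$. ∎

## APPENDIX D: PROOF OF COROLLARY 5

We use the following lemma here and below. For $W\succ0$, let

$$S_q^W\triangleq S_q^{1/2}(I+S_q^{1/2}W^{-1}S_q^{1/2})^{-1}S_q^{1/2}.$$

**Lemma 8** *We have $S_q^W\preceq S_q$ and $S_q^W\preceq W$. Suppose that $0\preceq S_r'\preceq S_r$ for all $r$. Then $R_q(S)-R_q(S')$ is at most*

- *(a) $N\log(1/\alpha)$, if $S'_q=\alpha S_q$ with $0<\alpha\le1$;*
- *(b) $\log\det(I+W^{-1}S_q)$, if $S'_q=S_q^W$.*

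*Proof.* The first order relation is immediate. The second is $Z(I+Z^HZ)^{-1}Z^H\preceq I$ with $Z=W^{-1/2}S_q^{1/2}$.

Reducing the other covariances cannot reduce $R_q$, so keep them fixed. In both cases $S'_q=S_q^{1/2}\Xi^{-1}S_q^{1/2}$ with $\Xi\succeq I$. For some $\Gamma\succeq0$, the old rate is $\log\det(I+\Gamma)$ and the new rate is $\log\det(\Xi+\Gamma)-\log\det\Xi$. The loss is at most $\log\det\Xi$. ∎

Compare $S_q^*$ with $\alpha S_q^*$ and let $\alpha\uparrow1$. Lemma 8(a) gives $\sum_k\mu_k\hat\phi_{kq}(S_q^*)\le N$. Summing over $q$ and using complementarity, $(1-\eta)\sum_k\mu_k\le QN$.

Now put $\alpha=1-5\eta$, and let $S_q$ be a deviation as in the statement. By (16), $\alpha(S_q,S^*_{-q})\in\hat{\mathcal Q}$. Whenever $\mu_k>0$, complementarity then gives

$$\hat\phi_{kq}(\alpha S_q)-\hat\phi_{kq}(S_q^*)\le5\eta(1-\eta).$$

By optimality of $S_q^*$, the rate gained by $\alpha S_q$ is at most $5\eta QN$. Lemma 8(a) finishes the proof. ∎

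## APPENDIX E: PROOF OF THEOREM 6

*Lower bound in (17).* If $\varepsilon_*=\varepsilon_0$, a fixed maximizer over $\mathcal Q(G^0,\varepsilon_0)$ is safe and achieves at least $R_{\rm rob}(\varepsilon_0)$.

Otherwise, run Algorithm 2 with $\eta=1/10$ and maximize $R$ over $\hat{\mathcal Q}$. The matrix $G_{kq}/c_1+E$ is a convex combination of $G_{kq}+E$ and $-(G_{kq}-E)$. Hence $\phi(S_q;G_{kq},c_1\varepsilon_*)\le c_1^2\phi(S_q;G_{kq},\varepsilon_*)$. By (16), $\hat{\mathcal Q}$ eventually contains $\mathcal Q(G(n),\varepsilon_*)/(2c_1^2)$. Apply Lemma 8(a).

*Proof of (18).* By Minkowski's inequality, dividing any $S\in\mathcal Q(G,0)$ by $(1+\varepsilon\sqrt{\sum_qP_q})^2$ puts it in $\mathcal Q(G,\varepsilon)$. Use (16) and Lemma 8(a), and let $\eta\to0$. The upper bound follows by considering constant trajectories.

*Upper bound in (17).* Fix an ideal design and $G^*\in\mathcal U$.

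*Step 1: a random trajectory.* Put $\rho=\varepsilon_*/2$, $L=\lceil d/b\rceil$, and

$$G^c=G^0+(1-\rho/\varepsilon_0)(G^*-G^0).$$

Draw independent matrices $D^j_{kq}$, $j\ge0$, with independent $\mathcal{CN}(0,\rho^2/(2MN))$ entries, each matrix conditioned on $\|D^j_{kq}\|_F\le\rho$. By Markov's inequality, conditioning multiplies its density by at most $2$.

Divide time into segments of $L$ frames, each containing at most $2d$ slots. In frame $i=0,\dots,L-1$ of segment $j$, set

$$G=G^c+(1-i/L)D^j+(i/L)D^{j+1}.$$

This trajectory stays in $\mathcal U$, and its steps are at most $2\rho/L\le\delta$. It is thus admissible. Each link stays within $2\rho$ of $G^*_{kq}$.

Let $\overline{\mathbb E}$ denote expectation combined with averaging over the slots of the first $m$ segments. Interference is bounded, so the reverse Fatou lemma gives $\overline{\mathbb E}J_k\le3/2$ for all $k$ and all large $m$.

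*Step 2: high power requires feedback.* Put $p=8/(Q\rho^2)$ and

$$\Theta(n)\triangleq KM\sum_q\log\det(I+S_q(n)/p)-QMN\sum_kJ_k(n).$$

A circular complex Gaussian row vector $z$ with any mean and covariance $vI$ satisfies

$$\mathbb E\,e^{-zSz^H}\le\det(I+vS)^{-1}\quad\text{for } S\succeq0. \tag{22}$$

Fix the shared randomness, and let $n_0,\dots,n_{m-1}$ be the slots at one given position in the $m$ segments. First evaluate $\Theta$ at the covariances produced by one *fixed* bit string.

If $i/L\ge1/2$, integrate $\prod_je^{\Theta(n_j)}$ over $D^m,D^{m-1},\dots,D^1$, in that order. Otherwise, integrate over $D^0,D^1,\dots,D^{m-1}$. At each step the variable occurs in just one remaining factor, with weight at least $1/2$. Since $QMN\cdot\frac14\cdot\rho^2/(2MN)=1/p$, inequality (22) bounds each integral by $2^{KQ}$.

The actual bit string is one of at most $2^{2dm}$, however it depends on the trajectory. Summing over strings,

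$$\mathbb E\exp\sum_j\Theta(n_j)\le2^{(2d+KQ)m}\le2^{3dm}.$$

Apply Jensen's inequality, average over positions and shared randomness, and divide by $KM$. This gives

$$\overline{\mathbb E}\sum_q\log\det(I+S_q/p)\le QN\big(3\log2+\tfrac32\big). \tag{23}$$

*Step 3: reduction to a robust design.* Let $\tilde S_q=S_q^{pI}$. By Lemma 8(b), the average loss in sum-rate is at most the right side of (23). Since $\tilde S_q\preceq S_q$ and $\|\tilde S_q\|\le p$,

$$\sum_q\phi(\tilde S_q;G^*_{kq},\varepsilon_*)\le2J_k+2Q(\varepsilon_*+2\rho)^2p=2J_k+256.$$

Let $W_q=\overline{\mathbb E}\tilde S_q+\xi I$. By convexity and continuity, $\sum_q\phi(W_q;G^*_{kq},\varepsilon_*)\le260$ for all $k$ when $\xi>0$ is small.

Replace each $\tilde S_q$ by $\tilde S_q^{W_q}$. By Lemma 8(b) and concavity of $\log\det$, this loses at most $QN\log2$ on average. The new covariances lie below both $W_q$ and $S_q$. After division by $260$, they belong to $\mathcal Q(G^*,\varepsilon_*)$. Hence

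$$\overline{\mathbb E}R(S)\le R^\star(G^*,\varepsilon_*)+QN\big(4\log2+\tfrac32+\log260\big)\le R^\star(G^*,\varepsilon_*)+10QN.$$

By Fatou's lemma, the guaranteed sum-rate obeys the same bound. Take the infimum over $G^*$. ∎

## APPENDIX F: PROOF OF PROPOSITION 7

Fix $G\in\mathcal U$. For each $q$, the stack of $G_{1q},\dots,G_{Kq}$ has its $KM$ singular values in $[g/2,3g/2]$. Let $W_q$ equal $1/(Qx^2)$ on its kernel and $1/(QMg^2)$ on the orthogonal complement. Then $R(W)=R_0(x)$, $\|W_q\|=1/(Qx^2)$, and $\operatorname{tr}W_q\le P_q$. Also,

$$\sum_q\phi(W_q;G_{kq},x)\le2\cdot\tfrac94+2\le7.$$

Thus $W/7$ is feasible, and Lemma 8(a) gives the lower bound.

Conversely, let $S\in\mathcal Q(G,x)$. Averaging over two opposite rank-one choices of $E$ in (2) shows that $\phi(S_q;G_{kq},x)\ge x^2\|S_q\|$. Therefore

$$\sum_q\operatorname{tr}(W_q^{-1}S_q)\le QNx^2\sum_q\|S_q\|+4QM\sum_kJ_k\le QN+4QKM\le3QN.$$

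By Lemma 8(b), passing to $S_q^{W_q}\preceq W_q$ loses at most $3QN$. The SUs do not interfere with each other, so the resulting sum-rate is at most $R(W)$. ∎

## 8. REFERENCES

[1] Y. Yang, P. Song, G. Scutari, and D. P. Palomar, "Robust MIMO cognitive radio systems under temperature interference constraints," in *Proc. IEEE ICASSP*, 2013.

[2] Y. Yang, G. Scutari, P. Song, and D. P. Palomar, "Robust MIMO cognitive radio systems under interference temperature constraints," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 11, 2013.

[3] J. Wang, G. Scutari, and D. P. Palomar, "Robust MIMO cognitive radio via game theory," *IEEE Trans. Signal Process.*, vol. 59, no. 3, 2011.

[4] Y. Zhang, E. Dall'Anese, and G. B. Giannakis, "Distributed optimal beamformers for cognitive radios robust to channel uncertainties," *IEEE Trans. Signal Process.*, vol. 60, no. 12, 2012.

[5] B. C. Banister and J. R. Zeidler, "A simple gradient sign algorithm for transmit antenna weight adaptation with feedback," *IEEE Trans. Signal Process.*, vol. 51, no. 5, 2003.

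[6] Y. Noam and A. J. Goldsmith, "The one-bit null space learning algorithm and its convergence," arXiv:1301.2030, 2013.

[7] J. Xu and R. Zhang, "Energy beamforming with one-bit feedback," arXiv:1312.1444, 2013.

[8] B. Gopalakrishnan and N. D. Sidiropoulos, "Cognitive transmit beamforming from binary CSIT," *IEEE Trans. Wireless Commun.*, vol. 14, no. 2, 2015.

[9] A. Manolakos, Y. Noam, and A. J. Goldsmith, "Blind null-space tracking for MIMO underlay cognitive radio networks," arXiv:1204.0029, 2012.

[10] K. Huang and R. Zhang, "Cooperative feedback for multi-antenna cognitive radio networks," arXiv:0911.2952, 2009.

[11] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, no. 7, 2004.

[12] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters, "Exponential decay of reconstruction error from binary measurements of sparse signals," arXiv:1407.8246, 2014.

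[13] S. Foucart and R. G. Lynch, "Recovering low-rank matrices from binary measurements," *Inverse Problems and Imaging*, vol. 13, 2019.

[14] T. M. Cover, "Behavior of sequential predictors of binary sequences," in *Trans. Fourth Prague Conf. on Information Theory*, 1965.

[15] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire, and M. K. Warmuth, "How to use expert advice," *J. ACM*, vol. 44, no. 3, 1997.

[16] Y. Plan and R. Vershynin, "Dimension reduction by random hyperplane tessellations," *Discrete Comput. Geom.*, vol. 51, 2014.

[17] L. Xu and M. A. Davenport, "Dynamic matrix recovery from incomplete observations under an exact low-rank constraint," arXiv:1610.09420, 2016.

[18] R. Bhatia, T. Jain, and Y. Lim, "On the Bures–Wasserstein distance between positive definite matrices," *Expo. Math.*, vol. 37, no. 2, 2019.

[19] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
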